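# Optimal hypothesis testing between stochastic block models with growing degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing one stochastic block model against another when the average degree diverges at an arbitrary rate and the signal-to-noise ratio is constant. The null model may have communities that can be recovered only in part. For assortative models, and likewise for disassortative ones, we determine the limit of the likelihood ratio outside a countable set of signal strengths. Every model has a visible part, defined by a finite-dimensional variational problem. Two models with different visible parts can be distinguished with exponentially small errors. Two models with the same visible part are mutually contiguous, and their likelihood ratio is asymptotically a function of signed cycles whose vertices are weighted by posterior membership probabilities. This gives the sharp threshold and the exact optimal power for testing whether one of $\kappa$ communities splits in two. For $\kappa\ge2$ the threshold lies strictly below the Kesten–Stigum threshold of the additional eigenvalue. We also reduce optimal testing to optimal estimation of the null labels. For two symmetric communities against three, this yields a test that attains the optimal power in $O(n^3\log n)$ time at every signal strength below the threshold.

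## 1 Introduction

Most procedures for fitting a stochastic block model take the number of communities as an input. A common way to choose it is to test $\kappa$ communities against more, for $\kappa=1,2,\dots$ in turn [5, 12]. For $\kappa\ge2$, the theory of such procedures assumes a diverging signal-to-noise ratio [10, 12], so that the null labels can be estimated consistently.

At a constant signal-to-noise ratio, the first test in this sequence is well understood. Consider an Erdős–Rényi graph with growing degree against a symmetric two-block model with normalized signal $t$. Banerjee [2] showed that the two are contiguous for $t<1$, and that the log-likelihood ratio is then a linear combination of signed cycles. The optimal power at level $\alpha$ is $\Phi(-z_\alpha+\sigma(t))$, where $z_\alpha=\Phi^{-1}(1-\alpha)$ and
$$\sigma(t)^2=\sum_{k\ge3}\frac{t^{2k}}{2k}.\tag{1.1}$$
Banerjee and Ma [3] attained this power in $O(n^3\log n)$ time when the edge density $p$ satisfies $n^2p^3\to\infty$. They presented the problem as the basis for choosing $\kappa$ by testing.

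The later tests in the sequence are of a different nature. Their null distribution is a mixture over labels, a positive fraction of which every estimator gets wrong. The likelihood ratio is a quotient of two partition functions, and its second moment has no usable formula.

This paper treats such problems. Let $\pi$ be a finitely supported law on a Euclidean space, whose atoms represent communities. Draw $\phi_1,\dots,\phi_n$ independently from $\pi$, and join $i$ and $j$ independently with probability
$$p+\sqrt{p(1-p)/n}\;\theta_{ij},\qquad \theta_{ij}=\phi_i\cdot\phi_j .\tag{1.2}$$
Write $\mathbb P_\pi$ for the law of the adjacency matrix $A$. We assume only that $p=p_n$ satisfies $np(1-p)\to\infty$. The form (1.2) covers every positive semidefinite block matrix, and passing to the complement graph covers every negative semidefinite one. We test
$$H_0:A\sim\mathbb P_{\pi'}\qquad\text{vs.}\qquad H_1:A\sim\mathbb P_{\pi}\tag{1.3}$$
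and ask two questions.

- When is consistent testing impossible, and what is the optimal power in that case?
- Which statistics attain this power, and can they be computed in polynomial time?

### 1.1 Main contributions

1. We characterize contiguity in (1.3) and find the limit law of the likelihood ratio (Theorem 3.1). The result applies to every model at all but countably many signal strengths. If the null has symmetries, the limit is an average of correlated log-normal variables.

2. We show that signed cycles with posterior vertex weights are asymptotically sufficient. They can be computed from any nearly optimal estimator of the null labels (Theorem 3.2). An Erdős–Rényi null needs no estimator, so this case removes the condition $n^2p^3\to\infty$ of [3].

3. We obtain the sharp threshold and the optimal power for testing whether a community splits in two (Theorem 4.1). Partial knowledge of the existing communities makes the new one detectable while its eigenvalue is still subcritical. For a symmetric two-block null, the optimal power below the threshold is attained in polynomial time (Proposition 4.2).

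### 1.2 Related works

For bounded degrees and an Erdős–Rényi null, contiguity was studied in [4, 14]. Mossel, Sly and Sohn [16] obtained the optimal power up to the weak recovery threshold. El Alaoui, Krzakala and Jordan [8] proved the corresponding result for a rank-one spike against Gaussian noise. Jung, Chung and Lee [11] compared two ranks when all spikes are weak. In these results the null is a product measure or is contiguous to one. Testing between two planted submatrix or dense subgraph models was studied for low-degree polynomials in [18, 19], and the tests in [19] count unicyclic graphs. We know of no earlier limit theorem for the likelihood ratio in (1.3) when the null communities are partly recoverable.

Several of our tools have precedents. The variational problem is the replica formula of [6, 13, 17], and the use of vanishing side information also comes from that literature. Lemma A.3 adapts the Guerra interpolation for constrained overlaps in [7]. Lemma A.6 is a cavity computation in the spirit of [8, 20]. Lemma A.5 is modelled on the variance formula for Skorokhod integrals. Cycle sums are evaluated by colour coding [1].

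### 1.3 Organization

Section 2 defines the visible part of a model. Section 3 states the general results, and Section 4 applies them to the number of communities. Section 5 outlines the proofs and Section 6 concludes. Full proofs are in the appendix.

## 2 Definitions and notation

Put $\eta=\{np(1-p)\}^{-1/2}\to0$ and $H_{ij}=\eta(A_{ij}-p)$. For a set $F$ of pairs, let $H_F=\prod_{e\in F}H_e$. We use the same convention for other products. Under the Erdős–Rényi law $\mathbb P_\circ$, the $H_e$ have mean $0$ and variance $1/n$, and $|H_e|\le\eta$. Given the labels, the model (1.2) has density $\prod_e(1+\theta_eH_e)$ with respect to $\mathbb P_\circ$. The graph *at strength $s$* is obtained by replacing $\theta$ with $s\theta$, or equivalently $\phi$ with $\sqrt s\,\phi$.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for operator norms and $\|\cdot\|_2$ for $L^2$ norms. For an array $V$, let $\|V\|_n^2=n^{-1}\sum_i|V_i|^2$. The letter $g$ denotes a standard Gaussian vector. Positive constants $c,C$ do not depend on $n$.

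For a matrix $M\succeq0$, the *channel $M$* is the observation $M^{1/2}\phi+g$ with $\phi\sim\pi$. A hat denotes conditional expectation given this observation. Let $\psi(M)$ be the Kullback–Leibler divergence of its law from that of $g$, and define
$$\Psi(M)=\psi(M)-\tfrac14|M|^2 .$$
Let $Q$ maximize $\Psi$. Write $\phi=(u,y)$, where $u$ is the component in the range of $Q$ and $y$ is the orthogonal component. Lemma A.1 gives $Q=\mathbb E\,\hat\phi\hat\phi^\top$ in the channel $Q$, so $\hat y=0$. Since distinct translates of the Gaussian density are linearly independent,
$$\mathbb E[y\mid u]=0.\tag{2.1}$$
Put $v(u)=\mathbb E[yy^\top\mid u]$ and $\tau^2=\|\mathbb E\,\hat v\otimes\hat v\|_{\rm op}$, with hats taken in the channel $Q$.

**Definition 2.1.** The model $\pi$ is *regular* if $Q$ is unique and $\tau<1$. Its *visible part* $\pi_0$ is the law of $u$, regarded as a model on the range of $Q$.

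Thus $\pi_0$ merges the communities that have the same $u$. Its unique maximizer is the restriction of $Q$, which is positive definite.

**Proposition 2.2.** *Every model is regular at all but countably many strengths.*

Let $\Gamma$ be the finite group of orthogonal maps of the range of $Q$ that preserve $\pi_0$. They commute with $Q$ by uniqueness. Write $v^\gamma(u)=v(\gamma u)$. For functions $v,v'$ of $u$ whose values are symmetric matrices, set
$$\mathcal K_k(v,v')=\frac1{2k}\operatorname{Tr}\big[(\mathbb E\,\hat v\otimes\hat v')^k\big]
=\frac1{2k}\,\mathbb E\big[\operatorname{Tr}(\hat v_1\cdots\hat v_k)\operatorname{Tr}(\hat v'_1\cdots\hat v'_k)\big],$$
where subscripts indicate independent copies. Let $\mathcal Z(\cdot)$ be a centered Gaussian family with covariance $\mathcal K=\sum_{k\ge3}\mathcal K_k$. The series converges for functions arising from regular models, since $\tau<1$.

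## 3 Weighted signed cycles and likelihood ratio tests

### 3.1 The limit of the likelihood ratio

**Theorem 3.1.** *Let $\pi$ and $\pi'$ be regular, and suppose $np(1-p)\to\infty$.*

*(i) If no linear isometry maps one visible part to the other, then (1.3) admits a test whose two error probabilities are at most $e^{-cn}$ for large $n$.*

*(ii) If both models have visible part $\pi_0$, then $\mathbb P_\pi$, $\mathbb P_{\pi'}$ and $\mathbb P_{\pi_0}$ are mutually contiguous. Under $\mathbb P_{\pi_0}$,*
$$\frac{d\mathbb P_\pi}{d\mathbb P_{\pi_0}}\ \xrightarrow{d}\ L_\infty(v):=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\exp\Big\{\mathcal Z(v^\gamma)-\tfrac12\mathcal K(v,v)\Big\},\tag{3.1}$$
*jointly with the same statement for $\pi'$ and its function $v'$.*

Part (ii) and the Neyman–Pearson lemma determine the optimal power in (1.3). For $\pi_0$ against $\pi$ with $v\ne0$, it is $\mathbb E[L_\infty 1\{L_\infty>c_\alpha\}]$, where $\mathbb P(L_\infty>c_\alpha)=\alpha$. If $v$ is invariant under $\Gamma$, this equals $\Phi(-z_\alpha+\mathcal K(v,v)^{1/2})$.

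### 3.2 Approximation by weighted signed cycles

Fix a strength $s<1$, close to $1$, at which $\pi_0$ is regular. Let $Q_s\succ0$ maximize $\psi(s^2M)-s^2|M|^2/4$ for $\pi_0$. In the channel $s^2Q_s$, the posterior belongs to an exponential family with sufficient statistic $u$, so it is determined by its mean. Hence $\hat v=\mathsf v(\hat u)$ for a bounded function $\mathsf v$ that is continuous on the relative interior of the convex hull of the atoms. Set $\mathsf v=0$ on the boundary.

Consider estimators $\check m=(\check m_i)$ with entries in this hull, under the loss $\min_{\gamma\in\Gamma}\|\gamma\check m-u\|_n^2$. Call one *$\varepsilon$-optimal* if, under $\pi_0$ at strength $s$, its risk is within $\varepsilon$ of the smallest possible risk for all large $n$. Given such an estimator and an integer $K$, put $B=\lceil K/(1-s)\rceil$ and define $\beta$ by $s=(1-\beta)(1-K/B)$.

1. Independently give each pair colour $0$ with probability $\beta$, and otherwise a uniform colour in $[B]$. Give each vertex an independent uniform colour in $[B]$.
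2. For each $K$-subset $J\subset[B]$, form $A^J$ by redrawing from Bernoulli$(p)$ the pairs whose colours lie in $J\cup\{0\}$. This is a graph at strength $s$. Apply the estimator to it to obtain $\check m^J$.
3. Fix one subset $J_0$. Replace each $\check m^J$ by its image under $\Gamma$ that is closest to $\check m^{J_0}$.

For a cycle $c$ of length at most $K$ in the complete graph, let $J(c)$ be the first $K$-subset containing its nonzero edge colours. The *weighted signed cycle* of length $k$ is
$$C_{n,k}(v)=\sum_c\operatorname{Tr}\Big[\prod_{i\in c}\mathsf v\big(\check m_i^{J(c)}\big)\Big]H_c .\tag{3.2}$$
The sum runs over unoriented $k$-cycles whose vertices have distinct colours, and the product is in cyclic order. Finally, with $\mu_k=\mathcal K_k(v,uu^\top)$, put
$$\check L_n=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\exp\sum_{k=3}^K\Big\{C_{n,k}(v^\gamma)-\mu_k-\tfrac12\mathcal K_k(v,v)\Big\}.$$

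**Theorem 3.2.** *Let $\pi$ be regular and $\delta>0$. There are $K$, $s$ and $\varepsilon>0$, with $s$ as close to $1$ as desired, such that every $\varepsilon$-optimal estimator gives*
$$\limsup_{n\to\infty}\ \mathbb P_{\pi_0}\Big(\Big|\check L_n-\frac{d\mathbb P_\pi}{d\mathbb P_{\pi_0}}\Big|>\delta\Big)\le\delta .$$

Once the vertex and edge colours along the cycle are fixed, the sum in (3.2) is the trace of a product of $k$ matrices of size $O(n)$. Thus $\check L_n$ costs $O(n^3)$ operations and a bounded number of calls to the estimator. Suppose $\varepsilon$-optimal estimators run in $O(n^3)$ time. Letting $\delta\to0$ slowly then gives a test with the exact optimal power and running time $O(n^3\log n)$.

## 4 Testing for the number of communities

### 4.1 Splitting a community

Let $\pi_0$ be a regular model with $Q\succ0$ and $\kappa\ge2$ atoms. Fix an atom $a$. Let $\pi_t$ be the law of $(u,\pm\sqrt t\,1\{u=a\})$, with an independent uniform sign. This model has $\kappa+1$ communities. Its additional eigenvalue is $t\pi_0(a)$, which reaches the Kesten–Stigum threshold at $t=1/\pi_0(a)$.

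Let $\hat p_b$ be the posterior probability of the atom $b$ in the channel $Q$, and put
$$q_{bb'}=\mathbb E\,\hat p_b\hat p_{b'},\qquad t_*=\sup\{t:\max\Psi^{\pi_t}=\max\Psi^{\pi_0}\}.$$

**Theorem 4.1.** *We have $\pi_0(a)^{-1/2}\le t_*\le q_{aa}^{-1/2}<1/\pi_0(a)$.*

*(i) If $t>t_*$, then $\pi_0$ and $\pi_t$ can be distinguished with exponentially small errors.*

*(ii) If $t<t_*$, they are mutually contiguous. Under the null, the likelihood ratio converges in law to*
$$\frac1{|\Gamma a|}\sum_{b\in\Gamma a}\exp\Big\{\mathcal Z_b-\tfrac12\sigma(t\sqrt{q_{aa}})^2\Big\},$$
*where $(\mathcal Z_b)$ is centered Gaussian with covariances $\sigma(t\sqrt{q_{bb'}})^2$. If $\Gamma$ fixes $a$, the optimal power is $\Phi\big(-z_\alpha+\sigma(t\sqrt{q_{aa}})\big)$.*

So the function (1.1) also governs the later tests in the sequence. The signal is discounted by the accuracy with which the community $a$ can be located.

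### 4.2 Two communities against three

Let $\pi_0$ be uniform on $\pm\sqrt\lambda$ with $\lambda>1$, and put $f(x)=\mathbb E\tanh(x+\sqrt x\,g)$. The function $f$ is increasing, and the equation $q=f(\lambda^2q)$ has a unique positive root $q$ [6]. Lemma A.1 excludes $Q=0$, so $\pi_0$ is regular with $Q=\lambda q$.

Let $\lambda_2=t/2$ be the additional eigenvalue. The third community can be detected consistently whenever $\lambda_2^2(1+q)>1$. For $t<t_*$, the limit in Theorem 4.1 has two terms, with
$$\operatorname{Var}\mathcal Z_\pm=\sigma\big(\lambda_2\sqrt{1+q}\big)^2,\qquad \operatorname{Cov}(\mathcal Z_+,\mathcal Z_-)=\sigma\big(\lambda_2\sqrt{1-q}\big)^2 .$$

**Proposition 4.2.** *For this null, every $s>1/\lambda$ and every $\varepsilon>0$, some $\varepsilon$-optimal estimator runs in $O(n^3)$ time. Hence for $t<t_*$ the optimal power is attained in $O(n^3\log n)$ time.*

## 5 Outline of proofs

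An interpolation bound shows that the overlap of two posterior samples concentrates at an exponential rate. Applied with a misspecified prior, the same bound gives Theorem 3.1(i).

For part (ii), we join $\pi_0$ to $\pi$ by the laws $\pi_t$ of $(u,\sqrt t\,y)$, $0\le t\le1$. We break the symmetry by revealing a small amount of information about $u$. The score along this path is the conditional expectation, given the data, of a sum with one term for each pair of vertices. Lemma A.5 shows that such terms are almost orthogonal after conditioning, provided each is conditioned on a slightly stronger graph. This inequality takes the place of the second moment method.

The problem is then to approximate the posterior mean of $y_1y_2^\top$ with error $o(n^{-1/2})$. A cavity computation shows that weighted paths from $1$ to $2$ do so. Closing the paths gives weighted cycles, and integrating the score gives the likelihood ratio. Removing the side information produces the average over $\Gamma$.

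## 6 Conclusion

For regular semidefinite block models, the visible part decides which pairs can be distinguished consistently, and weighted signed cycles carry the remaining information. Our results treat simple hypotheses. They do not cover indefinite block matrices, for which the interpolation bound loses its sign, or the exceptional strengths in Proposition 2.2. It would also be useful to know when $t_*=q_{aa}^{-1/2}$ in Theorem 4.1.

# Appendix

## A Preliminary results

### A.1 The variational problem

We allow strength $s$ and side information $\omega_i=\Delta^{1/2}\phi_i+g_i$, where $\Delta\succeq0$. The corresponding potential is
$$\Psi_{s,\Delta}(M)=\psi(s^2M+\Delta)-s^2|M|^2/4 .$$
Let $\Sigma$ be the posterior covariance of $\phi$ in a channel. We use the identities [17, (9)–(10)]
$$\nabla\psi=\tfrac12\mathbb E\,\hat\phi\hat\phi^\top,\qquad\nabla^2\psi=\tfrac12\mathbb E\,\Sigma\otimes\Sigma,$$
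whose right sides are continuous on the semidefinite cone.

**Lemma A.1.** *Every maximizer $M$ of $\Psi_{s,\Delta}$ satisfies $M=\mathbb E\hat\phi\hat\phi^\top$ and $s^2\|\mathbb E\Sigma\otimes\Sigma\|_{\rm op}\le1$ in the channel $s^2M+\Delta$. Moreover, any bounded random positive semidefinite matrices $\Sigma,\Sigma'$ satisfy*
$$\|\mathbb E\Sigma\otimes\Sigma'\|_{\rm op}^2\le\|\mathbb E\Sigma\otimes\Sigma\|_{\rm op}\,\|\mathbb E\Sigma'\otimes\Sigma'\|_{\rm op}.\tag{A.1}$$

*Proof.* Let $G=M-\mathbb E\hat\phi\hat\phi^\top$. Optimality on the cone gives $G\succeq0$ and $\operatorname{Tr}GM=0$. Hence $|G|^2=-\operatorname{Tr}(G\,\mathbb E\hat\phi\hat\phi^\top)\le0$. The second-order condition now gives $s^2\mathbb E\operatorname{Tr}[(X\Sigma)^2]\le|X|^2$ for $X\succeq0$.

For a singular value decomposition $X=\sum_ix_ia_ib_i^\top$, we have
$$\operatorname{Tr}(X^\top\Sigma X\Sigma')=\sum_{i,j}x_ix_j(a_i^\top\Sigma a_j)(b_i^\top\Sigma'b_j).$$
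The Cauchy–Schwarz inequality gives (A.1). It also shows that the norm of $\mathbb E\Sigma\otimes\Sigma$ is attained at some $X\succeq0$, which finishes the proof. ∎

Let $\pi_t$ be the law of $D\phi$, where $D=\operatorname{diag}(I,\sqrt t\,I)$. If $\Delta$ is supported on the $u$-space, then
$$\Psi^{\pi_t}_{s,\Delta}(M)=\Psi^{\pi}_{s,\Delta}(DMD)-s^2\big(|M|^2-|DMD|^2\big)/4 .\tag{A.2}$$

**Lemma A.2.** *Let $\pi$ be regular. There is $\bar\tau<1$ such that the following holds for every $s$ near $1$ and almost every small $\Delta\succ0$ on the $u$-space. For all $t\in[0,1]$, the potential $\Psi^{\pi_t}_{s,\Delta}$ has the same unique maximizer $\operatorname{diag}(Q_{s,\Delta},0)$, and $s^2\|\mathbb E\hat v\otimes\hat v\|_{\rm op}\le\bar\tau^2$ in its channel. Also $Q_{s,\Delta}\to Q$ as $(s,\Delta)\to(1,0)$.*

We call such pairs $(s,\Delta)$ *admissible*.

*Proof.* By (A.2) it suffices to take $t=1$. By compactness, all maximizers tend to $Q$ as $(s,\Delta)\to(1,0)$. They are fixed points of $G(M)=2\nabla\psi(s^2M+\Delta)$. Let $\Pi$ be the map that deletes the $uu$ block of a matrix.

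At $(s,\Delta,M)=(1,0,Q)$, equation (2.1) gives $\Sigma=\operatorname{diag}(\Sigma_u,\hat v)$. Lemma A.1 then gives $\|\Pi\,\nabla G\,\Pi\|_{\rm op}\le\tau$. Equation (2.1) also gives $\Pi G(M-\Pi M)=0$ for all $s,\Delta,M$. Thus every maximizer satisfies $|\Pi M|\le(\tau+o(1))|\Pi M|$, so $\Pi M=0$.

The function $\Delta\mapsto\max\Psi_{s,\Delta}$ is Lipschitz, hence differentiable almost everywhere. At a point of differentiability its gradient equals $M/2$ for every maximizer $M$. This proves uniqueness. The bound involving $\bar\tau$ follows by continuity. ∎

### A.2 Concentration of overlaps

Brackets $\langle\cdot\rangle$ denote posterior or Gibbs averages. Superscripts $1,2$ denote independent samples from these measures, and $\phi^*$ denotes the true labels. Put $R(\phi,\phi')=n^{-1}\sum_i\phi_i\phi_i'^\top$, $R_{12}=R(\phi^1,\phi^2)$ and $R_{1*}=R(\phi^1,\phi^*)$.

A bounded nonnegative random sequence is *negligible* if it exceeds any fixed positive number with exponentially small probability. Conditional expectations of negligible sequences are negligible, by Markov's inequality. After rescaling $\phi$ and $\Delta$, we may take $s=1$ in the next two results.

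Let the data come from $\pi$. Let $\tilde\pi$ be a second model, equal to $\pi$ if $\Delta\ne0$. Let $\mathcal L(\phi)$ be the likelihood relative to pure noise, and set
$$Z=\int\mathcal L\,d\pi^{\otimes n},\qquad Z_{\mathcal N}=\int1\{R(\phi,\phi^*)\in\mathcal N\}\,\mathcal L\,d\tilde\pi^{\otimes n}.$$
A matrix with reduced singular value decomposition $N=USV^\top$ is *critical* if two conditions hold:

- $VSV^\top$ maximizes $\Psi^\pi_{1,\Delta}$;
- the law of $(V^\top\phi,\Delta^{1/2}\phi)$ under $\pi$ equals that of $(U^\top\phi,\Delta^{1/2}\phi)$ under $\tilde\pi$.

**Lemma A.3.** *If a compact set $\mathcal N$ contains no critical matrix, then $Z_{\mathcal N}\le e^{-cn}Z$ with probability at least $1-e^{-cn}$ for large $n$. The atoms and $\Delta$ may depend on $n$ if they converge, with criticality referring to their limits.*

*Proof.* Fix $N$ and put $M=USU^\top$. For $\rho\in[0,1]$, retain each factor $1+\theta_eH_e$ of $\mathcal L$ independently with probability $\rho$. Multiply the result by
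$$\exp\sum_i\Big\{\sqrt{1-\rho}\,\phi_i^\top M^{1/2}g_i'+(1-\rho)\big(\phi_i^\top N\phi_i^*-\tfrac12\phi_i^\top M\phi_i\big)\Big\},$$
where the $g_i'$ are new Gaussian vectors. Let $nF(\rho)$ be the expected logarithm of the integral against $\tilde\pi^{\otimes n}$.

Adding the factor of $e$ changes this expectation by
$$n^{-1}\,\mathbb E\big[\theta_e^*\langle\theta_e\rangle-\tfrac12\langle\theta_e\rangle^2+O(\eta)\big].$$
Summing over $e$ and integrating the Gaussian terms by parts gives
$$F'(\rho)=\mathbb E\big\langle\tfrac12|R_{1*}-N|^2-\tfrac14|R_{12}-M|^2\big\rangle-\tfrac14|N|^2+o(1).\tag{A.3}$$
At $\rho=0$ the vertices decouple, and $F(0)=\psi(VSV^\top+\Delta)-d(N)+o(1)$. Here $d(N)$ is the divergence of the law of $(S^{1/2}V^\top\phi,\Delta^{1/2}\phi)+g$ under $\pi$ from that of $(S^{1/2}U^\top\phi,\Delta^{1/2}\phi)+g$ under $\tilde\pi$. It vanishes exactly when the second condition of criticality holds.

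First take $\tilde\pi=\pi$ and let $N=M$ be a maximizer. The Gibbs measure is then a true posterior, so $R_{1*}$ and $R_{12}$ have the same law. Hence $n^{-1}\mathbb E\log Z\ge\max\Psi_{1,\Delta}-o(1)$.

For general $N$, insert the further factor $\exp\{-\rho n|R(\phi,\phi^*)-N|^2/2\}$. It cancels the first term of (A.3). The resulting integral $Z^N$ at $\rho=1$ therefore satisfies
$$n^{-1}\mathbb E\log Z^N\le\Psi_{1,\Delta}(VSV^\top)-d(N)+o(1)=\max\Psi_{1,\Delta}-\delta_N+o(1),$$
where $\delta_N>0$ unless $N$ is critical.

Both $n^{-1}\log Z$ and $n^{-1}\log Z^N$ concentrate at an exponential rate. Given the labels, changing one edge changes either logarithm by $O(\eta)$. The edge martingale thus has total conditional variance $O(n^2p(1-p)\eta^2)=O(n)$, and Freedman's inequality applies. The logarithms are $O(\sqrt n)$-Lipschitz in the Gaussian variables. Changing one true label changes their conditional means by $O(1)$, so the bounded differences inequality handles the labels.

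The ball of radius $\sqrt{\delta_N}$ around $N$ contributes at most $e^{n\delta_N/2}Z^N$ to $Z_{\mathcal N}$. Finitely many such balls cover $\mathcal N$. ∎

**Corollary A.4.** *Suppose $\Psi_{1,\Delta}$ has a unique maximizer $Q$.*

*(i) If the range of $\Delta$ contains that of $Q$, then $|R_{12}-Q|$ is negligible.*

*(ii) If $\Delta=0$ and $Q\succ0$, then $\min_{\gamma\in\Gamma}|R_{12}-\gamma Q|$ is negligible.*

*Proof.* Take $\tilde\pi=\pi$ and let $N$ be critical. In (i), $V^\top\phi$ is a function of $\Delta^{1/2}\phi$. Equality of the joint laws forces $U^\top\phi=V^\top\phi$, so $(N-Q)^\top\phi=0$ almost surely. The columns of $Q$, and those of any limit of overlaps, lie in the span of the atoms. So $Q$ is the only critical matrix that overlaps can approach. In (ii), $UV^\top\in\Gamma$ and $N=UV^\top Q$. ∎

In the setting of (i), put $m_i=\langle u_i\rangle$, $\bar\phi_i=\phi_i-(m_i,0)$ and $\bar R=R(\bar\phi^1,\bar\phi^2)$. Average $R_{12}$ over one or both samples. With zero blocks added where needed, this shows that
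$$|\bar R|,\quad|R(m,m)-Q|,\quad|R(m,\phi)-Q|\quad\text{are negligible.}\tag{A.4}$$
For a vector $a$ and an array $V$ that is fixed under the bracket, expanding the square and applying the Cauchy–Schwarz inequality gives
$$\Big\langle\Big|n^{-1}\sum_j(a\cdot\bar\phi_j)V_j\Big|^2\Big\rangle\le|a|^2\,\langle|\bar R|^2\rangle^{1/2}\,\|V\|_n^2 .\tag{A.5}$$

### A.3 A projection inequality

**Lemma A.5.** *Let finitely many variables $A_e$ be conditionally independent given $(\phi,\omega)$. Let $X_e\in L^2$ satisfy $\mathbb E[X_e\mid\phi,\omega,A_{-e}]=0$, where $A_{-e}$ omits $A_e$. Let $S$ be an independent set containing each $e$ independently with probability $\rho<1$. Then*
$$\Big\|\mathbb E\Big[\sum_eX_e\,\Big|\,S,A_S,\omega\Big]\Big\|_2^2\le\frac4{1-\rho}\sum_e\big\|\mathbb E[X_e\mid A,\omega]\big\|_2^2 .$$

*Proof.* For a fixed set $S$, put $x_e(S)=\mathbb E[X_e\mid A_S,\omega]$. This vanishes if $e\notin S$. Let $\mathcal I(\rho)$ be the left side of the claim, and let $\mathcal J(\rho)=\sum_e\mathbb E\,x_e(S+e)^2$. Both are nondecreasing in $\rho$.

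For distinct $e,f\notin S$, put $\delta_{ef}=x_e(S+e+f)-x_e(S+e)$. Since $x_e(S+f)=x_f(S+e)=0$,
$$\mathbb E\,x_e(S+e+f)\,x_f(S+e+f)=\mathbb E\,\delta_{ef}\delta_{fe}-\mathbb E\,x_e(S+e)\,x_f(S+f).$$
Average over $S$ outside $\{e,f\}$ and sum over $e\ne f$. The first term contributes at most $\sum\mathbb E\delta_{ef}^2$, which equals $\mathcal J'(\rho)$ by orthogonality of martingale increments.

For the second term, put $a_e=\mathbb E[x_e(S+e)\mid\phi,\omega,A_S]$. Conditional independence gives $\mathbb E\,x_e(S+e)x_f(S+f)=\mathbb E\,a_ea_f$. Also $\sum_{e\ne f}a_ea_f\ge-\sum_ea_e^2$, with both sums outside $S$. The second term therefore contributes at most
$$(1-\rho)^{-2}\,\mathbb E\sum_{e\notin S}a_e^2\le\frac{\mathcal J(\rho)}{1-\rho}.$$
Adding the diagonal terms, we obtain
$$\mathcal I\le\rho\mathcal J+\rho^2\Big(\mathcal J'+\frac{\mathcal J}{1-\rho}\Big)\le\mathcal J'+\frac{\mathcal J}{1-\rho}.$$
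Multiply by $1-\rho$ and integrate up to $1$. This gives $\tfrac12(1-\rho)^2\mathcal I(\rho)\le2(1-\rho)\mathcal J(1)$. ∎

### A.4 The cavity computation

In this subsection and the next, $(s,\Delta)$ is admissible and the data come from $\pi_t$. We absorb $\sqrt s$ into the labels, write $Q$ for the visible block of the maximizer, and take hats in the channel $Q+\Delta$. The label of $i$ is $(u_i,y_i)$, and $\phi_i=(u_i,\sqrt t\,y_i)$. All estimates are uniform in $t\in[0,1]$, because Lemma A.3 allows convergent sequences of models. Put
$$\mathcal T(X)=\mathbb E[\hat vX\hat v],\qquad a_l=\operatorname{Tr}\mathcal T^{l+1}(I)=\mathbb E|\hat v_0\cdots\hat v_l|^2\le C\bar\tau^{2l}.$$

**Lemma A.6.** *(i) For a fixed vertex set $W$, the posterior law of its labels converges in distribution to $\bigotimes_{i\in W}\nu_i$. The $\nu_i$ are independent copies of the posterior in the channel.*

*(ii) We have $n\,\mathbb E|\langle y_1y_2^\top\rangle|^2=\sum_{l\ge1}t^{2l}a_l+o(1)$.*

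*Proof.* **Step 1: adding a vertex.** Let $\mathcal F$ be generated by the data not involving vertex $1$, and let $\langle\cdot\rangle'$ be the posterior given $\mathcal F$. In this proof $m_j$, $\bar\phi_j$ and $\bar R$ refer to this reduced system, to which (A.4) applies. Sums and products run over $j\ge2$ unless stated otherwise. Write $H_j=H_{1j}$, and let $\varpi$ be the law of $(u_1,y_1)$ given $\omega_1$. Define
$$\ell=\prod_j(1+\phi_1\cdot\phi_jH_j),\qquad \ell_u=\prod_j(1+u\cdot m_jH_j),\qquad\zeta_j(u)=\frac{H_j}{1+u\cdot m_jH_j}.$$
Given $\mathcal F$ and $\omega_1$, the row $(H_j)$ has density $Z=\varpi\langle\ell\rangle'$ with respect to $\mathbb P_\circ$. The full posterior is $\langle O\rangle=\varpi\langle O\ell\rangle'/Z$. All positive and negative integer moments of $Z$ and $\ell_u$ under $\mathbb P_\circ$ are bounded, by independence and Jensen's inequality.

We use the expansion
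$$\ell=\ell_{u_1}\sum_{U\subset\{2,\dots,n\}}\zeta_U(u_1)\prod_{j\in U}\phi_1\cdot\bar\phi_j .$$
For coefficients $c_U$ that do not depend on the row,
$$\mathbb E_\circ\Big[Z^{-1}\Big|\ell_u\sum_Uc_U\zeta_U(u)\Big|^2\Big]\le C\sum_U(C/n)^{|U|}|c_U|^2.\tag{A.6}$$
To see this, use Jensen's inequality to replace $Z$ by a product $\prod_j(1+b_jH_j)$ with bounded $b_j$. In coordinate $j$, the weighted Gram matrix of $(1,\zeta_j)$ is $\operatorname{diag}(1,0)+O(1/n)$. It is thus dominated by $\operatorname{diag}(1+C/n,C/n)$, and (A.6) follows by taking tensor products.

For a function $O$ of the labels in the reduced system, allowing repeated indices gives
$$\sum_{|U|=l}\Big|\Big\langle O\prod_{j\in U}a\cdot\bar\phi_j\Big\rangle'\Big|^2\le\frac{n^l}{l!}\big\langle (O^1\cdot O^2)(a^\top\bar Ra)^l\big\rangle'.\tag{A.7}$$
Hence $\mathbb E_\circ[|\langle O(\ell-\ell_{u_1})\rangle'|^2/Z]\le C\langle|\bar R|\rangle'$ for bounded $O$.

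Put $h=\sum_jm_jH_j$, and define probabilities $w(u)\propto\varpi(u)\exp(u\cdot h-u^\top Qu/2)$. We have
$$\log\ell_u=u\cdot h-\tfrac12\sum_j(u\cdot m_j)^2H_j^2+O\Big(\eta\sum_jH_j^2\Big).$$
Under $\mathbb P_\circ$, the middle sum has mean $u^\top R(m,m)u$ and variance $O(\eta^2)$. Combining this with (A.4) and the case $O=1$ above, we find that
$$F_u=Z\big(\varpi(u)\ell_u/Z-w(u)\big)^2$$
has negligible $\mathbb E_\circ$-mean. Therefore, for bounded $\chi$ and $O$,
$$\mathbb E\Big[\Big|\langle\chi(u_1,y_1)O\rangle-\sum_uw(u)\,\mathbb E[\chi\mid u]\,\langle O\rangle'\Big|^2\,\Big|\,\mathcal F\Big]\quad\text{is negligible,}\tag{A.8}$$
uniformly in $\chi$ and $O$.

Given $\mathcal F$ and all labels, $h$ is a sum of independent terms of size $O(\eta)$. By (A.4), its mean and covariance differ negligibly from $Qu_1$ and $Q$. By the central limit theorem, its conditional law is at negligible bounded-Lipschitz distance from $N(Qu_1,Q)$. So $w$ is asymptotically independent of $\mathcal F$ and distributed as the channel posterior. Part (i) follows from (A.8) by induction on $|W|$.

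**Step 2: linearization.** Put
$$V_j=\langle y_jy_2^\top\rangle',\qquad\tilde V_j=\langle y_jy_2^\top\rangle,\qquad\Theta=n^{-1}+\mathbb E\|V\|_n^2,\qquad\varrho=n^{-1}\sum_jy_j^1\cdot y_j^2 .$$
Exchangeability gives $\mathbb E\langle\varrho^2\rangle'\le\Theta$. Since $\Theta\ge1/n$, multiplying $\varrho^2$ or $\|V\|_n^2$ by a negligible variable gives expectation $o(\Theta)$. Write $\simeq$ for equality up to mean square $o(\Theta)$.

Take $O=y_jy_2^\top$ in (A.7) and average over $j$. In expectation, exchangeability replaces $y_2^1\cdot y_2^2$ by $n\varrho/(n-1)$. Thus, uniformly for bounded $a$,
$$\mathbb E\,\frac1n\sum_j\sum_{U\ne\emptyset}\Big(\frac Cn\Big)^{|U|}\Big|\Big\langle y_jy_2^\top\prod_{k\in U}a\cdot\bar\phi_k\Big\rangle'\Big|^2\le C'\,\mathbb E\langle\varrho^2|\bar R|\rangle'=o(\Theta).\tag{A.9}$$
Together with (A.6) and the bound on $F_u$, this gives
$$\mathbb E\,n^{-1}\sum_j|\tilde V_j-V_j|^2=o(\Theta).\tag{A.10}$$

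Next expand the numerator of $\tilde V_1$. Put $a(x)=(u,x\sqrt t\,y_1)$ and integrate the derivative in $x$ over $[0,1]$. The value at $x=0$ contributes nothing, by (2.1). So the coefficient of $\varpi(u)\ell_u\zeta_U(u)$ is
$$c_U=t\int_0^1\sum_{j\in U}\mathbb E_{y_1\mid u}\Big[y_1y_1^\top\Big\langle y_jy_2^\top\prod_{k\in U\setminus j}a(x)\cdot\bar\phi_k\Big\rangle'\Big]dx .$$
In particular $c_\emptyset=0$ and $c_{\{j\}}=t\,v(u)V_j$. By (A.6) and (A.9), the larger sets may be discarded:
$$\tilde V_1\simeq t\sum_u\frac{\varpi(u)\ell_u}Z\,v(u)\sum_j\zeta_j(u)V_j .$$

We may replace $\varpi(u)\ell_u/Z$ by $w(u)$, because
$$\mathbb E_\circ\Big[F_u\Big|\sum_j\zeta_jV_j\Big|^2\Big]\le C\big((\mathbb E_\circ F_u^2)^{1/2}+\eta\big)\|V\|_n^2 .\tag{A.11}$$
The coefficient on the right is negligible, since $\mathbb E_\circ F_u$ is negligible and $\mathbb E_\circ F_u^3\le C$. To prove (A.11), center the $\zeta_j$, whose means are $O(1/n)$, and expand the square. The off-diagonal part has $L^2(\mathbb P_\circ)$ norm at most $C\|V\|_n^2$. For the diagonal part, flipping $A_{1j}$ changes $F_u$ by at most $C\eta(Z+\ell_u^2/Z)$. So the $j$th term is at most $Cn^{-1}(\mathbb E_\circ F_u+\eta)|V_j|^2$.

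Given $\mathcal F$ and the labels, $\zeta_j(u)-H_j+u\cdot m_j/n$ has mean $O(\eta/n)$ and variance $O(\eta^2/n)$. Put $\bar H_j=H_j-\theta_{1j}/n$, which is conditionally centered. Put also
$$X=n^{-1}\sum_jm_j\otimes V_j,\qquad X[a]=n^{-1}\sum_j(a\cdot m_j)V_j .$$
Write $\theta_{1j}=u_1\cdot m_j+\phi_1\cdot\bar\phi_j$ and discard the second part by (A.5). We arrive at
$$\tilde V_1\simeq t\sum_uw(u)v(u)\Big\{\sum_j\bar H_jV_j+X[u_1-u]\Big\}.\tag{A.12}$$
In particular $\mathbb E|\tilde V_1|^2=O(\Theta)$.

**Step 3: the term $X$.** Let $\chi$ be bounded with three bounded derivatives. Conditionally on $\mathcal F$, $\omega_1$ and the labels, Taylor's formula gives, for $j\ne k$,
$$\begin{aligned}
n\,\mathbb E[\chi(h)\bar H_j]&=m_j\cdot\mathbb E\nabla\chi+O(\eta),\\
n\,\mathbb E[\chi(h)\bar H_j^2]&=\mathbb E\chi+O(\eta),\\
n^2\,\mathbb E[\chi(h)\bar H_j\bar H_k]&=m_j^\top(\mathbb E\nabla^2\chi)m_k+O(\eta).
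\end{aligned}\tag{A.13}$$
By Step 1, the expectations on the right may be computed in the channel, with negligible error. We now use hats for averages under $w$, and write $\Sigma_u$ for the covariance of $w$.

Let $\tilde X=n^{-1}\sum_{j\ne2}\langle u_j\rangle\otimes\tilde V_j$, with $j=1$ included. By (A.8) and (A.10), $\tilde X\simeq X$. Exchangeability of the vertices other than $2$ then gives
$$\mathbb E|X|^2=\mathbb E\big[X\cdot(\hat u\otimes\tilde V_1)\big]+o(\Theta).$$
Insert (A.12) and apply the first line of (A.13), using $\nabla w(u)=w(u)(u-\hat u)$ and $\nabla\hat u=\Sigma_u$. The component of $\hat u\otimes\tilde V_1$ along a vector $a$ in the $u$-space is thereby replaced by
$$t\,\hat v\,X[\Sigma_ua]+t\,(a\cdot\hat u)\,\hat v\,X[u_1-\hat u].$$
The second term has mean zero in the channel. By Lemmas A.1 and A.2,
$$\mathbb E|X|^2\le\|\mathbb E\,\Sigma_u\otimes\hat v\|_{\rm op}\,\mathbb E|X|^2+o(\Theta)\le\bar\tau\,\mathbb E|X|^2+o(\Theta).$$
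Hence $X\simeq0$.

**Step 4: closing the equation.** We now have $\tilde V_1\simeq t\,\hat v\sum_j\bar H_jV_j$. Put $G=n\,\mathbb E\tilde V_1\tilde V_1^\top$. In (A.13), the terms with $j\ne k$ contribute $O(|X|^2+\eta\|V\|_n^2)$. Therefore
$$G=t^2\,\mathcal T\Big(\sum_j\mathbb EV_jV_j^\top\Big)+o(n\Theta).$$
By (A.10), the sum equals $G+\mathcal T(I)+o(n\Theta)$. The term $\mathcal T(I)$ comes from $j=2$ and part (i). Taking the trace of the sum shows $n\Theta\le C(1+|G|)$. Thus
$$G=t^2\,\mathcal T\big(G+\mathcal T(I)\big)+o(1+|G|).$$
Since $\|\mathcal T\|_{\rm op}<1$, part (ii) follows. ∎

### A.5 Approximation by paths

Let $F$ be a fixed set of pairs with vertex set $W$. Let $\nu$ be the posterior law of the labels on $W$ given all data except $A_F$. It is within $O(\eta)$ of the full posterior, so Lemma A.6(i) applies to it. The conditional density of $A_F$ is $Z_F=\nu\big(\prod_{e\in F}(1+\theta_eH_e)\big)$, and
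$$\langle O\rangle=\nu\Big(O\prod_{e\in F}(1+\theta_eH_e)\Big)\Big/Z_F .\tag{A.14}$$
Each $H_e$ takes two values, so $n\mathbb E_\circ[H_e\chi]$ is a difference quotient of $\chi$. If $\chi$ is a smooth function of $(H_e)_{e\in F}$ with bounded derivatives near $0$, it follows that
$$\mathbb E_\circ[H_F\,\chi]=n^{-|F|}\big(\partial_F\chi(0)+O(\eta)\big),\tag{A.15}$$
where $\partial_F$ differentiates once in each coordinate.

Put $\xi_e=H_e/(1+\theta_eH_e)$. Summing over self-avoiding paths $1=i_0,\dots,i_l=2$, define
$$P_l=\sum v(u_{i_0})\cdots v(u_{i_l})\,\xi_{i_0i_1}\cdots\xi_{i_{l-1}i_l}.$$

**Lemma A.7.** *For fixed $K$,*
$$n\,\mathbb E\Big|\Big\langle y_1y_2^\top-\sum_{l=1}^{K-1}t^lP_l\Big\rangle\Big|^2=\sum_{l\ge K}t^{2l}a_l+o(1).$$

*Proof.* By (A.15), two paths with union $F$ contribute $O(n^{-|F|})$ to $\mathbb E\langle P_l\rangle\cdot\langle P_{l'}\rangle$. If they differ, their union is connected and contains a cycle, so $|F|\ge|W|$. All such pairs together contribute $O(n^{-2})$. A repeated path contributes $n^{-l}(a_l+o(1))$. Hence $n\,\mathbb E\langle P_l\rangle\cdot\langle P_{l'}\rangle=1\{l=l'\}a_l+o(1)$.

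The contribution of a path $F$ to $\mathbb E[y_1y_2^\top\cdot\langle P_l\rangle]$ is the expectation of
$$\mathbb E_\circ\Big[H_F\,\nu\Big(y_1y_2^\top\prod_{e\in F}(1+\theta_eH_e)\Big)\cdot\nu\big(v(u_{i_0})\cdots v(u_{i_l})\big)\Big/Z_F\Big].$$
The derivative in (A.15) is a polynomial in $\nu$, so we may replace $\nu$ by $\bigotimes\nu_i$. By (2.1), the only surviving term of the first average takes $t\,y_i\cdot y_jH_{ij}$ from every edge. That average is therefore $t^l\hat v_{i_0}\cdots\hat v_{i_l}H_F$. So $n\,\mathbb E[y_1y_2^\top\cdot\langle P_l\rangle]=t^la_l+o(1)$. Expand the square and use Lemma A.6(ii). ∎

## B Proofs of main results

### B.1 Proof of Proposition 2.2

As in Lemma A.2, for almost every $\Delta\succ0$ on the whole space the maximizer $M_{s,\Delta}$ is unique. By Corollary A.4, it is the limit of $\mathbb E\langle\phi_1\rangle\langle\phi_1\rangle^\top$. Weaker data can be simulated from stronger data, so $M_{s,\Delta}$ is nondecreasing in $s$ and $\Delta$ in the semidefinite order. Thus $M_s^+=\lim_{\Delta\to0}M_{s,\Delta}$ exists, is nondecreasing in $s$, and maximizes $\Psi_{s,0}$.

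Let $M$ be any maximizer of $\Psi_{s,0}$. Comparing the two optimality inequalities gives $\operatorname{Tr}\Delta(M_{s,\Delta}-M)\ge-C|\Delta|^2$. Hence $M\preceq M_s^+$.

In the variable $N=s^2M$, the potential is $\psi(N)-|N|^2/(4s^2)$. Maximizers $N,N'$ at strengths $s<s'$ therefore satisfy $|N|\le|N'|$. So, outside a countable set of $s$, all maximizers have the same norm. They then all equal $M_s^+$.

The range of $M_s^+$ changes only finitely often. Suppose it is the same at $s<s'$. For $X\succeq0$, the function $\operatorname{Tr}[(Xv)^2]$ is convex in $v$. Jensen's inequality and Lemma A.1 give $\tau(s)/s\le\tau(s')/s'\le1/s'$. Hence $\tau(s)<1$. ∎

### B.2 Proof of Theorem 3.1(i)

Apply Lemma A.3 with $\Delta=0$, $\tilde\pi=\pi'$ and $\mathcal N$ a ball containing all overlaps. If there is no critical matrix, the event $\{\mathbb P_{\pi'}(A)\le e^{-cn}\mathbb P_\pi(A)\}$ gives the required test.

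A critical matrix $USV^\top$ satisfies $\Psi^{\pi'}(USU^\top)=\max\Psi^\pi$. In particular, the test exists whenever the two maxima differ, even without regularity. If the maxima agree, then $USU^\top$ and $VSV^\top$ are the unique maximizers. In that case $UV^\top$ is an isometry between the visible parts. ∎

### B.3 Proof of Theorems 3.1(ii) and 3.2

Let $\mathbb P_t$ be the law of $(A,\omega)$ under $\pi_t$. Put $L_t=d\mathbb P_t/d\mathbb P_0$ and $\mathcal K_k=\mathcal K_k(v,v)$. The score is
$$S_t=\partial_t\log L_t=\sum_{i<j}\langle y_i\cdot y_j\,\xi_{ij}\rangle .$$
Fix $s_+>1$ close to $1$. We take limits in the order
$$n\to\infty,\qquad(\Delta,\varepsilon)\to0,\qquad s\uparrow1,\qquad K\to\infty.\tag{B.1}$$
Throughout, $\pi_0$ is regular at strength $s$, and $(s,\Delta)$, $(1,\Delta)$ and $(s_+,\Delta)$ are admissible. This is possible by Proposition 2.2 and Lemma A.2.

**Step 1: the score is a sum over cycles.** Summing over all $k$-cycles, put
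$$D_k=\sum_c\operatorname{Tr}\Big[\prod_{i\in c}v(u_i)\Big]\xi_c .$$
Let $U_{12}=y_1\cdot y_2-\sum_{l=2}^{K-1}t^l\operatorname{Tr}P_l$, and define $U_e$ in the same way for other pairs. The variables $X_e=U_e\xi_e$ satisfy the hypothesis of Lemma A.5, and
$$\sum_e\langle X_e\rangle=S_t-\sum_{k=3}^Kkt^{k-1}\langle D_k\rangle .$$

Generate $A$ from a graph $A^+$ at strength $s_+$ by keeping each pair with probability $1/s_+$ and redrawing it otherwise. Define $X_e^+$ from $A^+$ and the labels $\sqrt{s_+}(u_i,y_i)$. Bayes' formula gives $\mathbb E[s_+\xi_e^+\mid\text{labels},A]=\xi_e$. By conditional independence across pairs, $\mathbb E[X_e^+\mid\text{labels},A,\omega]=X_e$.

In the stronger graph, let $\langle\cdot\rangle_{-e}$ be the posterior without the pair $e$. Then
$$\langle X_e^+\rangle=\frac{H_e^+\langle U_e^+\rangle_{-e}}{1+\langle\theta_e^+\rangle_{-e}H_e^+},\qquad\text{so}\qquad\mathbb E\langle X_e^+\rangle^2\le\frac2n\,\mathbb E\langle U_e^+\rangle_{-e}^2 .$$
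The term $P_1$ has mean zero given all data except the pair $12$. By Jensen's inequality and Lemma A.7, $n\,\mathbb E\langle U_e^+\rangle_{-e}^2\le C\bar\tau^{2K}+o(1)$. Lemma A.5 now yields
$$\limsup_n\ \sup_t\Big\|S_t-\sum_{k=3}^Kkt^{k-1}\langle D_k\rangle\Big\|_{L^2(\mathbb P_t)}\le C\bar\tau^K,\tag{B.2}$$
where $C$ does not depend on $K$ or $\Delta$.

**Step 2: moments of cycles.** Let $\langle\cdot\rangle_t^J$ be the $\mathbb P_t$-posterior given $(A^J,\omega)$. Let $\tilde C_k(v)$ be (3.2) with the weights $\langle v(u_i)\rangle_t^J$. Consider a fixed mixed moment of the variables $\tilde C_k(v)$ and $\langle D_k\rangle$, and expand it over tuples of cycles. For a tuple with union $F$ and vertex set $W$, condition on the colours, the redrawn entries and the data outside $F$.

By (A.14) and (A.15), the tuple contributes $O(n^{-|F|})$. Every vertex of the union has degree at least two, so $|F|\ge|W|$. Equality holds only if any two of the cycles are equal or vertex-disjoint. Only these tuples matter in the limit.

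For such a tuple, the redrawn entries in $F$ can be set to zero at a cost $O(\eta)$ in (A.15). The derivative there is then a polynomial in $\nu$ and its analogues $\nu^J$ for $A^J$. Each of these measures is asymptotically a product, by Lemma A.6(i). Since $A^J$ is simulated from $A$, their marginals satisfy
$$\mathbb E|\nu_i-\nu_i^J|^2=\mathbb E|\nu_i|^2-\mathbb E|\nu_i^J|^2 .$$
This tends to zero in the first three limits of (B.1). So we may replace all the measures by the same product $\bigotimes\nu_i$ of independent posteriors in the channel $Q$. The restriction on vertex colours disappears because $B\to\infty$.

The contribution now factorizes over distinct cycles. Put $w_c=\operatorname{Tr}\prod_{i\in c}\hat v_i$. By (A.15), a $k$-cycle contributes $n^{-k}$ times the following factor.

| Occurrences of $c$ | Factor |
|---|---|
| once, from $\langle D_k\rangle$ | $0$ |
| once, from $\tilde C_k$ | $w_c\,\nu\big(\prod_{e\in c}\theta_e\big)=w_c\big(\operatorname{Tr}\prod_{i\in c}\nu_i(uu^\top)+t^kw_c\big)$ |
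| twice | $w_c^2$ |
| three or more times | $0$ |

There are $(1+o(1))n^k/(2k)$ such cycles. The limits are therefore the moments of a Gaussian family whose members with different $k$ are independent. In this family, $\langle D_k\rangle$ and $\tilde C_k$ have means $0$ and $\mu_k+t^k\mathcal K_k$. Their variances and their covariance all equal $\mathcal K_k$. Thus, in the first three limits,
$$\sup_t\big\|\tilde C_k-\mu_k-t^k\mathcal K_k-\langle D_k\rangle\big\|_{L^2(\mathbb P_t)}\to0.\tag{B.3}$$
At $t=0$, the same computation applies to finitely many weight functions at once. It gives joint asymptotic normality with covariances $\mathcal K_k(v,v')$.

**Step 3: weights that do not depend on $t$.** We first show that (3.2) is stable. Take two bounded families of weights $v_i^J$ and $\bar v_i^J$, each determined by $(A^J,\omega)$ and independent randomness. The corresponding statistics differ in mean square by at most
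$$C_{K,B}\,\max_J\,n^{-1}\sum_i\mathbb E|v_i^J-\bar v_i^J|.\tag{B.4}$$
Indeed, fix $J$ and condition on the labels, the colours and both families of weights for this $J$. The $H_e$ with colours in $J\cup\{0\}$ remain independent, with first and second moments $O(1/n)$. So two cycles with $J(c)=J(c')=J$ and union $F$ satisfy $|\mathbb EH_cH_{c'}|\le Cn^{-|F|}\le Cn^{-|W|}$. Summing gives (B.4).

Let $m_i^J=\langle u_i\rangle_0^J$ be the posterior mean under the null. We claim that, as $n\to\infty$,
$$\sup_t\mathbb E_t\big|m_1^J-\langle u_1\rangle_t^J\big|^2\to0.\tag{B.5}$$
For this claim, all laws and likelihoods refer to the data $(A^J,\omega)$. We have
$$\partial_t\,\mathbb E_t\log L_t=s\sum_{i<j}\mathbb E_t[y_i\cdot y_j\,\xi_{ij}\log L_t].$$
Averaging $\xi_e\log L_t$ over the pair $e$ gives $\mathbb E_\circ[H_e\log L_t]$. This is $O(1/n)$ and depends only on the other data. By Lemma A.6(ii), the sum is $O(\sqrt n)$. Thus the divergence of $\mathbb P_t$ from $\mathbb P_0$ is $o(n)$. By the entropy inequality, events that are exponentially unlikely under $\mathbb P_0$ have vanishing probability under $\mathbb P_t$.

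Under $\mathbb P_0$, the two statistics
$$\|m^J\|_n^2-\operatorname{Tr}Q_{s,\Delta}\qquad\text{and}\qquad n^{-1}\sum_i\Big\{(\Delta^{-1/2}\omega_i)\cdot m_i^J-\langle|u_i|^2\rangle_0^J\Big\}$$
concentrate at zero at an exponential rate. For the first, this is (A.4). The second is the conditional mean of $n^{-1}\sum_i(\Delta^{-1/2}g_i)\cdot u_i$. Both are bounded in $L^2(\mathbb P_t)$, so their $\mathbb P_t$-means tend to zero.

By Gaussian integration by parts, the second mean equals $\mathbb E_t[u_1\cdot m_1^J-|m_1^J|^2]$. Hence $\mathbb E_t|m_1^J|^2$, $\mathbb E_t[u_1\cdot m_1^J]$ and $\mathbb E_t|\langle u_1\rangle_t^J|^2$ all tend to $\operatorname{Tr}Q_{s,\Delta}$. This proves (B.5).

As $\Delta\to0$, uniqueness gives $Q_{s,\Delta}\to Q_s$. By Lemma A.6(i), the pair $(\langle u_1\rangle_t^J,\langle v(u_1)\rangle_t^J)$ then converges in law to $(\hat u,\mathsf v(\hat u))$. The function $\mathsf v$ is almost surely continuous at $\hat u$. So (B.4) and (B.5) let us replace the weights in $\tilde C_k$ by $\mathsf v(m_i^J)$. Call the resulting statistic $Y_k(v)+\mu_k$. It does not depend on $t$.

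**Step 4: integration.** Return to the data $(A,\omega)$, and put
$$\Lambda_t(v)=\sum_{k=3}^K\big(t^kY_k(v)-\tfrac12t^{2k}\mathcal K_k\big).$$
By Steps 1–3, $\sup_t\mathbb E_t|S_t-\partial_t\Lambda_t|\to0$ in the limit (B.1). Differentiating $L_te^{-\Lambda_t}$ gives
$$L_1-e^{\Lambda_1}=\int_0^1e^{\Lambda_1-\Lambda_t}L_t\,(S_t-\partial_t\Lambda_t)\,dt .$$
On the event $\sum_k|Y_k|\le x$, the exponential in the integrand is at most $e^x$. So the left side, restricted to this event, tends to zero in $L^1(\mathbb P_0)$. The complementary event has limiting probability at most $x^{-1}\sum_k\mathcal K_k^{1/2}\le C/x$. Hence
$$L_1-e^{\Lambda_1(v)}\to0\quad\text{in }\mathbb P_0\text{-probability}.\tag{B.6}$$

**Step 5: inserting the estimator.** We work under $\mathbb P_0$. Let $z$ be a bounded array that is conditionally independent of $u$ given $(A^J,\omega)$. By (A.4) and (A.5),
$$\|z-u\|_n^2=\|z-m^J\|_n^2+\mathbb E|u_1|^2-\operatorname{Tr}Q_{s,\Delta}+o_{\mathbb P}(1).\tag{B.7}$$

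The smallest risk at strength $s$ converges to $\mathbb E|u_1|^2-\operatorname{Tr}Q_s$. The lower bound follows from (B.7) as $\Delta\to0$. For the upper bound, draw $(u',\omega')$ from the conditional law of $(u,\omega)$ given $A^J$. Let $m'$ be the posterior mean given $(A^J,\omega')$. By (A.5), $R(u'-m',u)\to0$. By Corollary A.4(ii), $R(m',u)$ is then close to some $\gamma Q_s$. So the limiting risk of $m'$ is at most $\mathbb E|u_1|^2-2\operatorname{Tr}Q_s+\operatorname{Tr}Q_{s,\Delta}$. Let $\Delta\to0$.

Before the alignment step, let $\gamma_J$ minimize $\|\gamma\check m^J-m^J\|_n$. By (B.7),
$$\limsup_n\mathbb E\|\gamma_J\check m^J-m^J\|_n^2\le\varepsilon+\operatorname{Tr}(Q_{s,\Delta}-Q_s).$$
By (B.4), we may therefore use $\gamma_J\check m^J$ in place of $m^J$.

Let $m$ be the posterior mean given $(A,\omega)$. The analogue of (B.7) at strength $1$ gives $\|m^J-m\|_n^2\to\operatorname{Tr}(Q_{1,\Delta}-Q_{s,\Delta})$ in probability. This limit is small for $s$ near $1$. For $\gamma\ne I$, the distance $\|\gamma m-m\|_n$ stays bounded below because $Q\succ0$. So, with probability tending to one, the aligned estimates are $\gamma_{J_0}^{-1}\gamma_J\check m^J$ for all $J$. A common rotation only permutes the terms of $\check L_n$. We conclude that
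$$\check L_n-\frac1{|\Gamma|}\sum_\gamma e^{\Lambda_1(v^\gamma)}\to0\quad\text{in probability}.\tag{B.8}$$

**Step 6: removing the side information.** The law of $(\gamma^{-1}u,y)$ is regular, has visible part $\pi_0$ and function $v^\gamma$, and generates the same graph law as $\pi$. Let $\bar L$ be the average over $\gamma$ of the corresponding ratios $L_1$. Its conditional mean given $A$ and the randomness used by the test is $L=d\mathbb P_\pi/d\mathbb P_{\pi_0}$.

By (B.6) and (B.8), $\bar L-\check L_n\to0$ in probability. By Step 2, both converge in law to $L_\infty(v)$. Since $\check L_n$ does not use $\omega$, Jensen's inequality gives
$$\mathbb E_0\big|L-\check L_n\wedge x\big|\le1-\mathbb E_0[\bar L\wedge x]+\mathbb E_0\big|\bar L\wedge x-\check L_n\wedge x\big| .$$
In the limit (B.1), the right side tends to $1-\mathbb E[L_\infty\wedge x]$. This vanishes as $x\to\infty$, because $\mathbb EL_\infty=1$. Hence $L-\check L_n\to0$ in probability, which proves Theorem 3.2 and (3.1).

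Using the same parameters and estimator for $\pi'$ gives the joint limit. The limits are positive and have mean one, so Le Cam's first lemma gives mutual contiguity. ∎

### B.4 Proof of Theorem 4.1

By (A.2), $\max\Psi^{\pi_t}$ is nondecreasing in $t$. For $t>t_*$ it exceeds $\max\Psi^{\pi_0}$, and Section B.2 gives (i).

Let $t<t'<t_*$. Then $\operatorname{diag}(Q,0)$ maximizes $\Psi^{\pi_{t'}}$, so Lemma A.1 gives $t'^2q_{aa}\le1$. Hence $t_*\le q_{aa}^{-1/2}$, and $\tau=t\sqrt{q_{aa}}<1$. By (A.2), applied between $t'$ and $t$, every maximizer for $\pi_t$ is supported on the $u$-space. Thus $\pi_t$ is regular with visible part $\pi_0$, and (ii) follows from Theorem 3.1.

Since $Q\succ0$ and $\kappa\ge2$, the variable $\hat p_a$ is not constant. Therefore $q_{aa}>\pi_0(a)^2$. Finally, let $M$ be any maximizer for $\pi_t$. Revealing $u$ can only increase $\mathbb E\hat y^2$, and $f(x)\le x$. So
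$$M_{yy}=\mathbb E\hat y^2\le\pi_0(a)\,t\,f(tM_{yy})\le\pi_0(a)\,t^2M_{yy}.$$
If $\pi_0(a)t^2<1$, this forces $M_{yy}=0$. Hence $t_*\ge\pi_0(a)^{-1/2}$. ∎

### B.5 Proof of Proposition 4.2

Rename $s\lambda$ as $\lambda$, and write $u_i=\sqrt\lambda\,x_i$. By Step 5 above, the smallest risk tends to $\lambda(1-q)$. Say that an algorithm has *accuracy $r>0$* if, with probability tending to one, it returns $z\in[-1,1]^n$ with
$$|z|^2\ge cn\qquad\text{and}\qquad(z\cdot x)^2\ge(r-o(1))\,n|z|^2 .$$

Some positive accuracy is attainable in $O(n^3)$ time, locally uniformly in $\lambda>1$. If $np(1-p)\le e^{\sqrt{\log n}}$, apply [15, Theorems 2.2 and 2.9] to the graph or its complement. These results give a labelling with correlation bounded away from zero, in time $n^{1+o(1)}$, for degrees $n^{o(1/\log\log n)}$.

For larger degrees we use [9, Section 4 and Theorem 6.2]. Let $W$ be symmetric with independent centered entries of variance $1/n$ and size $O(\eta)$. Then, with probability tending to one, $\|W\|_{\rm op}\le2+o(1)$, and $W+\lambda\mathbf 1\mathbf 1^\top/n$ has top eigenvalue $\lambda+1/\lambda+o(1)$. Put $D=\operatorname{diag}(x)$. Given $x$, the variance of $H_{ij}$ is $(1+O(\eta))/n$ and depends only on $x_ix_j$. Up to a diagonal matrix of norm $o(1)$, we can therefore write
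$$DHD-\lambda\mathbf 1\mathbf 1^\top/n=(1+O(\eta))W+O(\eta)DWD .$$
It follows that the top unit eigenvector $e$ of $H$ satisfies $(e\cdot x)^2/n\ge(1-1/\lambda)^2-o(1)$. Truncating $\sqrt n\,e$ at a large constant and rescaling gives positive accuracy.

We now improve the accuracy. Split the vertices into nearly equal parts $V_0,\dots,V_B$. For each $b\ge1$, the graph outside $V_0\cup V_b$ has signal $\lambda'+o(1)$, where $\lambda'=\lambda\sqrt{(B-1)/(B+1)}$. Run an algorithm of accuracy $r$ on it, with output $z$. For $i\in V_b$, put
$$h_i=\sqrt n\sum_jH_{ij}z_j/|z| .$$
Given $z$ and the labels, these variables are independent and asymptotically $N(\beta_bx_i,1)$, with $\beta_b^2\ge\lambda'^2r-o(1)$. Estimate $\beta_b^2$ by their mean square minus one, and use this estimate to form $z_i'=\tanh(|\beta_b|h_i)$. The averages over $V_b$ of $z_i'^2$ and of $\operatorname{sign}(\beta_b)z_i'x_i$ are both $f(\beta_b^2)+o_{\mathbb P}(1)$.

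For $b\ge2$, the statistic
$$\sum_{i\in V_0}\Big(\sum_{j\in V_b}H_{ij}z_j'\Big)\Big(\sum_{j\in V_1}H_{ij}z_j'\Big)$$
has conditional mean of order $n$, with the sign of $\beta_b\beta_1$, and conditional variance $O(n)$. Use it to align the signs of the parts, and set $z'=0$ on $V_0$. The new algorithm has accuracy $r'=\frac B{B+1}f(\lambda'^2r)$, and $\sqrt\lambda\,z'$ has risk at most $\lambda(1-r')+o(1)$.

The map $r\mapsto f(\lambda^2r)$ is increasing, has slope $\lambda^2>1$ at zero, and has $q$ as its only positive fixed point. Its iterates from any positive value thus converge to $q$. A fixed number of rounds with $B$ large gives an $\varepsilon$-optimal estimator in $O(n^3)$ time. ∎
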